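# Offline Inverse RL with Stochastic Experts: The Limits of Inclusion Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline *inverse reinforcement learning* (IRL) uses logged trajectories to estimate the *feasible set* of rewards under which an expert is optimal. For deterministic experts, Lazzati, Mutti and Metelli (2024) showed that an accurate estimate can also be *inclusion monotonic*: with high probability, every reward in it makes the expert exactly optimal. We determine how far this guarantee extends to experts that randomize.

First, we identify the largest set of rewards that an inclusion monotonic algorithm can deliver, and we learn it efficiently. One randomized decision can reduce this set to behavioral cloning rewards at all later stages, even under full coverage.

Second, we allow the expert to be $\xi$-suboptimal under the delivered rewards. For a fixed, sufficiently large expert dataset and small $\xi$, the minimax number of behavioral trajectories is
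$$\widetilde\Theta\left(\frac{H^2\min\{1,\kappa\}^2\,(S+\kappa)}{\rho^b_{\min}\,\xi^2}\right).$$
Here $H$ is the horizon, $S$ the number of states, $\rho^b_{\min}$ the least positive visitation probability of the behavioral policy, and $\kappa$ the expected number of steps in which the expert does not play its most likely action. Our algorithm, TIRLO, attains this rate with a *tempered* form of pessimism.

## 1. Introduction

*Inverse reinforcement learning* looks for rewards that explain the behavior of an expert (Ng & Russell, 2000). Many rewards do, so recent theory takes the whole *feasible set* as its target (Metelli et al., 2021; 2023; Zhao et al., 2024).

Lazzati et al. (2024) developed this view for offline data. They isolated the *sub-feasible set*, whose rewards are feasible whatever the unobserved transitions are. Their algorithm IRLO estimates this set, and their algorithm PIRLO estimates it *from the inside*. Hence a finite dataset can certify that the expert is exactly optimal for a set of rewards that is arbitrarily close to the target.

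These results assume a deterministic expert. In practice, demonstrators break ties at random, and datasets pool several demonstrators. The driving experiment of Lazzati et al. itself reports stochastic policies. For plain estimation this is a minor issue, since it suffices to discover which actions the expert plays (Metelli et al., 2023; Poiani et al., 2024). Certification is different. Two actions played in the same state must have *equal* value, and no safety margin protects an equality.

**Desired Properties.** We ask whether a stochastic expert admits an estimate that is ($i$) accurate, ($ii$) testable in polynomial time, and ($iii$) made only of rewards under which the expert is optimal. Where ($iii$) is impossible, we ask how many samples it takes to satisfy it up to a tolerance $\xi$.

**Contributions.**

- We define the *certifiable core*, the intersection of the sub-feasible set with an explicit linear subspace. Nothing outside it can be certified. Either it equals the sub-feasible set, or every inclusion monotonic algorithm has Hausdorff error at least $1/2$ at every sample size (Section 3).
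- We formulate certification with a tolerance (Section 4) and prove a lower bound for every level $\kappa$ of randomness (Section 5).
- We give an algorithm, TIRLO, that matches this bound up to logarithms for small $\xi$. The number of expert trajectories it needs does not depend on $\xi$. A variant learns the core with exact inclusion (Section 6).
- We show that, when transitions have full support, one randomized decision leaves only behavioral cloning rewards in the core from the next stage on (Section 7).

Appendix A discusses earlier work. Appendices B–D contain the proofs.

## 2. Preliminaries

**MDPs without Reward.** There are $S$ states, $A$ actions, a horizon $H$, an initial distribution $\mu_0$ and a stage-dependent transition model $p$. A *node* is a state-stage pair $x=(s,h)$, and a *triple* is a node with an action, $z=(x,a)$. The row $p_z$ is a distribution over the nodes of the next stage. Stage $H+1$ has a single node $\bot$. For a function $V$ on nodes, $p_zV$ is its mean under $p_z$. Unless stated otherwise, $V(\bot)=0$.

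**Value Functions and Optimality.** A reward $r$ is any real function on triples. Let $J(\pi;p,r)$ be the expected return of policy $\pi$, and let $V^*,Q^*$ be the optimal value functions. For every function $W$ on nodes, telescoping gives
$$J(\pi;p,r)-\mu_0W=\mathbb E_{p,\pi}\sum_{h=1}^H\big[r(z_h)+p_{z_h}W-W(x_h)\big].\tag{1}$$
The expert's policy $\pi^E$ may be stochastic, and $\rho^E$ denotes its visitation probabilities. Its suboptimality is
$$\mathrm{Gap}_p(r):=\max_\pi J(\pi;p,r)-J(\pi^E;p,r)=\sum_{z=(x,a)}\rho^E(z)\big[V^*(x)-Q^*(z)\big].\tag{2}$$
The feasible set is $\mathcal R_p:=\{r:\mathrm{Gap}_p(r)=0\}$.

**Offline Setting.** The learner receives independent datasets $\mathcal D^E$ and $\mathcal D^b$ of $\tau^E$ and $\tau^b$ complete trajectories, generated by $\pi^E$ and by a behavioral policy $\pi^b$. Let $\mathcal Z^E$ and $\mathcal Z^b$ be the sets of triples that these policies visit with positive probability. We call them *expert* and *covered* triples. The least such probabilities are $\rho^E_{\min}$ and $\rho^b_{\min}$. The set of nodes visited by the expert is $\mathcal S^E$.

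**Assumption 2.1.** $\mathcal Z^E\subseteq\mathcal Z^b$.

**The Sub-Feasible Set.** Let $[p]$ be the class of models that agree with $p$ on $\mathcal Z^b$. They all generate the same data. Following Lazzati et al. (2024), the target is
$$\mathcal R^\cap_p:=\bigcap_{p'\in[p]}\mathcal R_{p'}.$$

Given rows $q=(q_z)_{z\in\mathcal Z^b}$, put $q_z^+V:=q_zV$ for covered $z$. For uncovered $z$, let $q_z^+V$ be the maximum of $V$ over the next stage. Let $\mathcal C(q)$ be the cone of rewards $r$ that admit a *witness* $V$, meaning that
$$r(z)+q_z^+V\le V(x)\quad\text{for all }z=(x,a),\qquad\text{with equality on }\mathcal Z^E.$$

**Lemma 2.2.** *We have $\mathcal R_p^\cap=\mathcal C(p)$. Moreover, suppose that $\operatorname{supp}q_z\subseteq\operatorname{supp}p_z$ on $\mathcal Z^E$. Then $r\in\mathcal C(q)$ if and only if the solution of $V^+(x)=\max_a[r(x,a)+q^+_{(x,a)}V^+]$ is a witness. This solution satisfies $\|V^+\|_\infty\le H\|r\|_\infty$.*

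**Accuracy and Inclusion.** We use the dissimilarity of Lazzati et al.,
$$d_\infty(r,\hat r):=\frac{\ell(r,\hat r)}{\max\{\|r\|_\infty,\|\hat r\|_\infty\}},\qquad \ell(r,\hat r):=\sum_{h=1}^H\|r_h-\hat r_h\|_\infty,$$
with $0/0=0$. Its Hausdorff distance is $\mathcal H_\infty$, which is infinite for an empty estimate. An algorithm with output $\widehat{\mathcal R}$ is *$\delta$-inclusion monotonic at $p$* if $\mathbb P_p(\widehat{\mathcal R}\subseteq\mathcal R_p)\ge1-\delta$.

We study only inner estimates, because randomization does not obstruct outer ones (Remark B.2). Algorithms may be randomized, and events are assumed jointly measurable in the seed and the model. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\iota:=\ln(16SAH/\delta)$.

## 3. Solution Concepts for Stochastic Experts

**The Certifiable Core.** An *expert path* is a sequence $x_h,z_h,x_{h+1},\dots,x_t$ in which each $z_j$ is an expert triple at $x_j$ and $p_{z_j}(x_{j+1})>0$. Its reward is $\sum_{j=h}^{t-1}r(z_j)$.

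A node $x\in\mathcal S^E$ is *randomizing* if it has at least two expert triples. Its *reunion* $\phi(x)$ is the first later node through which all expert paths from $x$ to $\bot$ pass. It may be $\bot$ itself. A triple is *exposed* if it lies on an expert path from a randomizing node to its reunion.

**Definition 3.1 (Certifiable Core).** Let $\mathcal L$ be the linear space of rewards such that, for each randomizing node $x$, all expert paths from $x$ to $\phi(x)$ have the same reward. The *certifiable core* is $\mathcal R_p^\circ:=\mathcal R_p^\cap\cap\mathcal L$.

Feasibility makes the expert's actions tie in expectation. Membership in $\mathcal L$ makes them tie along every path, until the paths are certain to have merged.

**Learnability.** Let $\mathcal P$ be the set of models obtained from $p$ by changing the expert rows without changing their supports. It is a product of open simplices, on which $\mathcal Z^E$, $\mathcal Z^b$ and $\mathcal L$ are constant.

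**Theorem 3.2.** *Fix any $\tau^E,\tau^b$. Consider an algorithm that may know $\mu_0,\pi^E,\pi^b$ and the supports of all covered rows. Suppose that it is $\delta$-inclusion monotonic on $[p]$ and on some neighborhood of $p$ in $\mathcal P$. Then*
$$\mathbb P_p(\widehat{\mathcal R}\subseteq\mathcal L)\ge1-\delta,\qquad\text{and}\qquad\mathbb P_p(r\in\widehat{\mathcal R})\le\delta\ \text{ for every }r\notin\mathcal R_p^\circ.$$

Conversely, Theorem 6.2 learns $\mathcal R^\circ_p$ from the inside to any accuracy. The core is therefore exactly what can be certified. The next result says when it is the whole target.

**Theorem 3.3 (Dichotomy).** *If every exposed triple has a single successor, then $\mathcal R_p^\circ=\mathcal R_p^\cap$. Otherwise, every algorithm as in Theorem 3.2 satisfies*
$$\mathbb P_p\big(\mathcal H_\infty(\mathcal R_p^\cap,\widehat{\mathcal R})\ge 1/2\big)\ge1-\delta.$$

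Thus accuracy and inclusion monotonicity are compatible when the expert is deterministic, and also when the environment is. They are incompatible precisely when a random transition can occur between a random decision and its reunion.

## 4. PAC Framework

To keep the whole target, we must weaken inclusion. We give it a tolerance of its own, separate from the accuracy.

**Definition 4.1 (Certifying Algorithm).** An algorithm is *$(\epsilon,\xi,\delta)$-certifying* on an instance if, with probability at least $1-\delta$,
$$\mathcal H_\infty(\mathcal R_p^\cap,\widehat{\mathcal R})\le\epsilon\qquad\text{and}\qquad\mathrm{Gap}_p(r)\le\xi\|r\|_\infty\ \text{ for all }r\in\widehat{\mathcal R}.$$

The case $\xi=0$ is the guarantee that PIRLO gives for its inner estimate, so our interest is in $\xi\ll\epsilon$. The cost depends on the following quantity.

**Definition 4.2 (Randomness).** The *randomness* of the expert is
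$$\kappa:=\sum_{x\in\mathcal S^E}\rho^E(x)\Big(1-\max_a\pi^E(a|x)\Big)\in[0,H].$$
We also write $\psi(\kappa):=\min\{1,\kappa\}^2(S+\kappa)$.

## 5. A Lower Bound

**Theorem 5.1.** *There is a universal constant $c>0$ with the following property. Let $S\ge2$, $A=2$, $H\ge8$, and*
$$0<\kappa\le H,\qquad0<\rho\le\tfrac1{4S},\qquad\epsilon<\tfrac12,\qquad0<\xi\le c\min\{1,\kappa\}.$$
*Suppose that an algorithm is $(\epsilon,\xi,1/4)$-certifying on all instances with randomness at most $\kappa$, with $\rho^b_{\min}\ge\rho$, and with $\rho^E_{\min}\ge\min\{\kappa,1/(4S)\}$. Then*
$$\rho\,\tau^b+\tau^E\ \ge\ c\,\frac{H^2\psi(\kappa)}{\xi^2}.$$
*This holds even if the algorithm knows $\mu_0,\pi^E,\pi^b$ and all supports, and $\pi^b$ covers every reachable triple.*

The bound applies at constant accuracy, so it is a cost of certification alone. The term $\tau^E$ appears because expert trajectories also reveal transitions. With a fixed expert dataset and small $\xi$, the theorem gives $\tau^b=\Omega(H^2\psi(\kappa)/(\rho\xi^2))$.

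The proof uses two families. In the first, one randomized decision has many possible outcomes, which yields the term in $S$. In the second, many randomized decisions each carry a small risk, which yields the term in $\kappa$.

## 6. Tempered Inverse Reinforcement Learning for Offline Data (TIRLO)

**Algorithm.** TIRLO deliberately breaks the expert's ties in favor of its most frequent action. A penalty on the other actions stops competing policies from exploiting estimation errors. The expert pays that penalty too, so it is lowered when the expert randomizes often. Below, $C_0\ge4$ is the universal constant of Lemma D.4.

> **Algorithm 1: TIRLO.** Input: $\mathcal D^E,\mathcal D^b,\epsilon,\xi,\delta$.
>
> 1. Estimate $\mathcal Z^E$ and $\mathcal Z^b$ by the triples seen in the two datasets.
> 2. At each node seen in $\mathcal D^E$, declare one most frequent triple *main*. The other triples seen in $\mathcal D^E$ are *side* triples. Let $\hat\kappa$ be the average number of side triples per expert trajectory.
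> 3. Let $n$ be the least positive integer for which $\gamma:=C_0\iota^{3/2}H/\sqrt n$ and $B:=\gamma\sqrt S$ satisfy $7HB\le\epsilon$ and $12\gamma\sqrt{\psi(\hat\kappa)}\le\xi$.
> 4. For each triple $z$ seen in $\mathcal D^b$, let $\hat p_z$ be the empirical law of its first $n$ successors. If some such triple has fewer than $n$ visits, return $\{0\}$.
> 5. Set $\lambda:=3B$ if $\hat\kappa\le1$, and $\lambda:=\gamma/\sqrt{\hat\kappa}$ otherwise. Let $b(z)$ be $0$ on main triples, $\lambda$ on side triples, and $3B$ on all others.
> 6. Return $\widehat{\mathcal R}:=\{r:\ r+\|r\|_\infty\,b\in\mathcal C(\hat p)\}$, using the estimated supports.

**Computationally Efficient Implementation.** By Lemma 2.2, membership is tested with one pass of value iteration, in time $O(HS^2A)$. The algorithm does not need to know $\kappa$ or the visitation probabilities.

**Sample Complexity Analysis.**

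**Theorem 6.1.** *Let $\epsilon,\delta\in(0,1)$ and $\xi>0$, or $\xi=0$ if $\kappa=0$. Under Assumption 2.1, TIRLO is $(\epsilon,\xi,\delta)$-certifying as soon as*
$$\tau^E\ge\frac{12\iota}{\rho^E_{\min}},\qquad\tau^b\ge\frac{C\iota^3}{\rho^b_{\min}}\left(\frac{H^4S}{\epsilon^2}+\frac{H^2\psi(\kappa)}{\xi^2}\right),$$
*where $C$ is a universal constant.*

The first term is, up to logarithms, what IRLO needs for accuracy alone. The second term dominates whenever $\xi\le\epsilon\min\{1,\kappa\}/H$, and it matches Theorem 5.1. It has three regimes.

| Randomness | Minimax cost of tolerance $\xi$, up to logarithms |
|---|---|
| $\kappa\le1$ | $H^2S\kappa^2/(\rho^b_{\min}\xi^2)$ |
| $1\le\kappa\le S$ | $H^2S/(\rho^b_{\min}\xi^2)$ |
| $S\le\kappa\le H$ | $H^2\kappa/(\rho^b_{\min}\xi^2)$ |

The quantities $S$ and $\kappa$ add, so $S$ randomized decisions cost about as much as one. Even in the worst case, the numerator is $H^2(S+H)$. In comparison, classifying rewards by their gap with the method of Lazzati et al. (2025) has numerator $H^4S$. For $\kappa=0$, the theorem also gives an inclusion monotonic inner estimate without the $H^6$ term of PIRLO.

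**Learning the Core.** The *exact variant* of TIRLO ignores the condition on $\xi$ in step 3, sets $\lambda=0$, and intersects its output with $\mathcal L$. It computes $\mathcal L$ from all transitions seen in $\mathcal D^b$. Membership remains polynomial: for each randomizing node, compare the largest and smallest path rewards to its reunion by dynamic programming. Let $p_{\min}$ be the least positive entry of an expert row.

**Theorem 6.2.** *Let $\epsilon,\delta\in(0,1)$, let $\tau^E$ be as in Theorem 6.1, and let*
$$\tau^b\ge\frac{C\iota^3}{\rho^b_{\min}}\left(\frac{H^4S}{\epsilon^2}+\frac1{p_{\min}}\right).$$
*With probability at least $1-\delta$, the exact variant satisfies $\widehat{\mathcal R}\subseteq\mathcal R_p^\circ$ and $\mathcal H_\infty(\mathcal R_p^\circ,\widehat{\mathcal R})\le\epsilon$.*

## 7. A Second Bitter Lesson

Lazzati et al. (2024, Section 8) observed that expert data alone certify only rewards for which the expert is greedy, and that an exploratory behavioral policy removes this limitation. For a stochastic expert, exploration may not help.

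**Proposition 7.1.** *Let $S\ge2$, and suppose that every expert row before stage $H$ has full support. Suppose that some node of stage $h_0$ is randomizing. Then, for every $r\in\mathcal R_p^\circ$ and every $h>h_0$, there is a number $k_h$ such that $r_h=k_h$ on all expert triples and $r_h\le k_h$ on all other triples.*

Such a reward records which actions the expert plays, but expresses no preference between the states it visits. The conclusion holds for every behavioral policy and for arbitrarily small $\kappa>0$.

## 8. Conclusion

For stochastic experts, inclusion monotonicity extends exactly to the certifiable core. Recovering the rest of the sub-feasible set requires a tolerance. Its minimax cost is governed by the expert's randomness and is attained by tempered pessimism.

**Limitations and Future Works.** Our bounds match in the tolerance term, up to logarithms. We do not claim that the accuracy term or the dependence on $p_{\min}$ is optimal. The lower bounds are for $d_\infty$. The description of the core uses the freedom to vary each row separately, and it may change when transitions are shared across stages.

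## Appendix A. Related Works

The setting, the target $\mathcal R^\cap_p$, the dissimilarity and inclusion monotonicity are due to Lazzati et al. (2024). Lemma 2.2 adapts their representation of the sub-feasible set.

Metelli et al. (2023), Poiani et al. (2024) and Zhao et al. (2024) allow stochastic experts, but do not require the estimate to lie inside the feasible set. The monotonicity of Zhao et al. is an entrywise order on rewards. Kim et al. (2026) use declared suboptimality levels to define the target, whereas our tolerance is a guarantee on the output.

Two bounds are closest to Theorem 6.1. Lazzati et al. (2025) classify rewards by the expert's suboptimality, up to error $\xi$, with $\widetilde O(H^4S/(\rho^b_{\min}\xi^2))$ behavioral trajectories. For one fixed reward, Yin et al. (2021) evaluate all deterministic policies with $\widetilde O(H^3S/(\rho^b_{\min}\xi^2))$ trajectories, and they prove a lower bound of $\Omega(H^3/(\rho^b_{\min}\xi^2))$. These tasks differ from ours. For small $\xi$ and $S+\kappa\ll H$, Theorem 6.1 lies below even that lower bound.

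Several tools have earlier sources.

- Engelen et al. (2023) characterize states of a Markov chain that have equal reachability values for all transition probabilities, by almost-sure passage through a common state. Lemma B.1 is a counterpart for additive rewards and tied actions.
- Moving a reward between models while preserving its value function comes from Metelli et al. (2021).
- The first hard family uses paired outcomes, as in Jin et al. (2020) and Metelli et al. (2023).
- The upper bound uses a total variance argument (Azar et al., 2013), chaining (Dudley, 1967), and an exponential recursion resembling the soft Bellman equation (Ziebart et al., 2010).

## Appendix B. Proofs of Sections 2, 3 and 7

**Proof of Lemma 2.2.** Let $V$ witness $r\in\mathcal C(p)$. For all $p'\in[p]$ and all $\pi$, identity (1) gives
$$J(\pi;p',r)\le\mu_0V=J(\pi^E;p',r).$$
Hence $r\in\mathcal R_p^\cap$.

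Conversely, let $r\in\mathcal R_p^\cap$ and take $q=p$. Then $V^+$ is the optimal value function of the model in $[p]$ that sends each uncovered triple to a maximizer of $V^+$. By (2), equality holds at every expert triple, so $V^+$ is a witness.

For general $q$, expert rows lead into $\mathcal S^E\cup\{\bot\}$. Given any witness $V$, backward induction shows that $V^+\le V$ everywhere, with equality on $\mathcal S^E$. So $V^+$ is also a witness. The norm bound follows from the recursion. ∎

**Lemma B.1 (Rigidity).** *If $r\notin\mathcal L$, then $\{q\in\mathcal P:r\in\mathcal R_q\}$ has Lebesgue measure zero in $\mathcal P$.*

*Proof.* Suppose that the measure is positive. Fix a deterministic policy that plays expert triples on $\mathcal S^E$, and let $V_q$ be its value function under $(q,r)$. The value $V_q(y)$ is a polynomial in $q$ that involves no row before the stage of $y$.

If $r\in\mathcal R_q$, then by (2) all expert triples are greedy for $V^*$. Therefore $V_q=V^*$ on $\mathcal S^E$, and
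$$V_q(y)=r(z)+q_zV_q\qquad\text{for all }z=(y,a)\in\mathcal Z^E.\tag{3}$$
These polynomial equations hold on a set of positive measure, so they hold on all of $\mathcal P$.

Fix a randomizing node $x$ at stage $h$. Let $F_t$ be the set of nodes of stage $t$ reached from $x$ by expert paths, and let $t^*$ be the stage of $\phi(x)$. We prove the following for $t=h,\dots,t^*$:

> For all $q\in\mathcal P$ and $y\in F_t$, every expert path from $x$ to $y$ has reward $V_q(x)-V_q(y)$.

This is trivial for $t=h$. Assume it for some $t<t^*$, and take an expert triple $z$ at a node $y\in F_t$. There is a different expert triple $z'$ at some $y'\in F_t$. For $t=h$ this is because $x$ is randomizing, and for $t>h$ it is because $|F_t|\ge2$.

Path rewards do not depend on $q$, so by induction $V_q(y)-V_q(y')$ is constant in $q$. By (3), so is $q_zV_q-q_{z'}V_q$. Now vary only the row $q_z$. This changes neither $q_{z'}$ nor the values at stage $t+1$. Hence $V_q$ takes a single value on the support of $q_z$. Equation (3) then reads $V_q(y)=r(z)+V_q(u)$ for every successor $u$ of $z$, which proves the claim for $t+1$.

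At $t=t^*$, the claim says that all expert paths from $x$ to $\phi(x)$ have the same reward. Thus $r\in\mathcal L$. ∎

**Proof of Theorem 3.2.** Fix the seed and one of the finitely many possible datasets. If the resulting output is not contained in $\mathcal L$, then by Lemma B.1 it is contained in $\mathcal R_q$ only for a null set of $q$. By Fubini's theorem,
$$\mathbb P_q\big(\widehat{\mathcal R}\not\subseteq\mathcal L,\ \widehat{\mathcal R}\subseteq\mathcal R_q\big)=0\qquad\text{for almost every }q\in\mathcal P.$$
So $\mathbb P_q(\widehat{\mathcal R}\not\subseteq\mathcal L)\le\delta$ for almost every $q$ near $p$. This probability is a polynomial in $q$, so the bound also holds at $p$.

This proves the first assertion, and the second one for $r\notin\mathcal L$. If $r\notin\mathcal R_p^\cap$, choose $p'\in[p]$ with $r\notin\mathcal R_{p'}$. Then $\mathbb P_p(r\in\widehat{\mathcal R})=\mathbb P_{p'}(r\in\widehat{\mathcal R})\le\delta$. ∎

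We record a fact that is used here and in Appendix C. Since $\|\hat r\|_\infty\le\|r\|_\infty+\ell(r,\hat r)$,
$$\|r\|_\infty=1\ \text{ and }\ d_\infty(r,\hat r)<\tfrac12\quad\Longrightarrow\quad\ell(r,\hat r)<1\ \text{ and }\ \|\hat r\|_\infty<2.\tag{4}$$

**Proof of Theorem 3.3.** Suppose that all exposed triples have one successor, and let $V$ witness $r\in\mathcal C(p)$. The witness equalities telescope along every expert path from a randomizing node $x$ to $\phi(x)$. Each such path has reward $V(x)-V(\phi(x))$, so $r\in\mathcal L$.

Otherwise, let $z$ be exposed by $x$ and have distinct successors $u,u'$. Both precede $\phi(x)$. Put $V(u)=1$, $V(u')=-1$, and $V=0$ elsewhere. Define $r(y,a)=V(y)-p_{(y,a)}V$ on expert triples, and $r=-1$ on the others. Then $V$ is a witness and $\|r\|_\infty=1$.

Choose expert paths from $u$ and from $u'$ to $\phi(x)$. Their rewards under $r$ are $1$ and $-1$. Under any $\hat r\in\mathcal L$ their rewards are equal, because both continue a common path from $x$ through $z$. Hence $\ell(r,\hat r)\ge1$, and (4) gives $d_\infty(r,\hat r)\ge1/2$. Theorem 3.2 completes the proof. ∎

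**Proof of Proposition 7.1.** Every node after stage $h_0$ is reached from the randomizing node, so its reunion is $\bot$. Any choice of one expert triple per later stage forms an expert path. Changing one triple at a time shows that $r\in\mathcal L$ takes a single value $k_h$ on the expert triples of each stage $h>h_0$. Any witness therefore equals $\sum_{t\ge h}k_t$ throughout stage $h$. The witness inequality then gives $r_h\le k_h$. ∎

**Remark B.2 (Outer estimates).** Let $\mathcal R_p^\cup:=\bigcup_{p'\in[p]}\mathcal R_{p'}$. Define $V_q^-$ like $V^+$, but take the minimum over the next stage at uncovered triples. On expert triples, let $\sigma_q(z):=V_q^-(x)-r(z)-q_zV_q^-\ge0$. The function $V_p^-$ is the least optimal value function over $[p]$, and one model attains it. So $r\in\mathcal R^\cup_p$ if and only if $\sigma_p=0$.

Suppose that $\mathcal Z^E$ and $\mathcal Z^b$ are identified and that each covered row has $\ell_1$ error at most $\eta$. Backward induction gives $|\sigma_p-\sigma_{\hat p}|\le2H^2\eta\|r\|_\infty$. Therefore $\{r:\sigma_{\hat p}\le2H^2\eta\|r\|_\infty\}$ contains $\mathcal R_p^\cup$. Adding $\sigma_p$ on the expert triples leaves $V_p^-$ unchanged and moves any member of this set into $\mathcal R^\cup_p$. The Hausdorff error is thus at most $4H^3\eta$.

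## Appendix C. Proof of Theorem 5.1

Put $N:=\rho\tau^b+\tau^E$, and assume $\xi\le\min\{1,\kappa\}/5120$. Each family below is indexed by $\omega\in\{\pm1\}^K$. The actions are $a_0$ and $a_1$. Wherever nothing else is specified, the state does not change, the expert plays $a_0$, the behavioral policy is uniform, and rewards are zero. All reachable triples are covered, so the sub-feasible and feasible sets coincide.

Call a set *valid for $\omega$* if it meets both conditions of Definition 4.1 on instance $\omega$. Call $\omega,\omega'$ *far* if $I:=\{i:\omega_i\ne\omega_i'\}$ has size at least $K/8$.

**Lemma C.1.** *Suppose that no set is valid for two far indices, and that the algorithm is $(\epsilon,\xi,1/4)$-certifying on the family. Then some two indices that differ in one coordinate give data laws with KL divergence greater than $1/8$.*

*Proof.* We use Assouad's argument (see Tsybakov, 2009). Let $\hat\omega$ be an index for which the output is valid, or an arbitrary index if there is none. For every $\omega$, its expected Hamming error is at most $\frac34\cdot\frac K8+\frac K4<\frac{3K}8$.

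If all the divergences were at most $1/8$, Pinsker's inequality would bound the corresponding total variation distances by $1/4$. For uniform $\omega$, each coordinate of $\hat\omega$ would then be wrong with probability at least $(1-1/4)/2=3/8$. This is a contradiction. ∎

To check the hypothesis of the lemma, suppose that a set is valid for far indices $\omega,\omega'$. Let $r$ be feasible for $\omega$, with $\|r\|_\infty=1$. By (4), the set contains a reward $\hat r$ with
$$\ell(r,\hat r)\le1,\qquad\mathrm{Gap}_\omega(\hat r)+\mathrm{Gap}_{\omega'}(\hat r)\le4\xi.\tag{5}$$
In particular, the values of any policy under $r$ and $\hat r$ differ by at most $1$. In each family we choose $r$ so that (5) is impossible.

### C.1. One decision with many outcomes

**Instances.** Let $K=\lfloor S/2\rfloor$, $\alpha=\min\{\kappa,1/2\}$ and $\Delta=40\xi/(\alpha H)\le1/H$. Name $2K$ of the states $s_i^\pm$. There is a single initial node $x$.

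At $x$, action $a_0$ leads uniformly to these $2K$ states. Action $a_1$ leads to $s_i^\pm$ with probability
$$q^\omega(s_i^\pm)=\frac{1\pm\omega_i\Delta}{2K}.$$
The expert plays $a_1$ at $x$ with probability $\alpha$, and the behavioral policy plays it with probability $\rho$. The randomness is $\alpha\le\kappa$. Under either policy, each state $s_i^\pm$ has probability at least $1/(2S)$ at every later stage. So the visitation constraints hold.

**Separation.** Put $v(s_i^\pm)=\pm\omega_i$ for $i\in I$, and $v=0$ elsewhere. Let $r_h(s,a)=v(s)$ for $h\ge2$, and let $r(x,a_0)=(H-1)\Delta|I|/K$. Under $\omega$ all policies have the same return, so $r$ is feasible. Also $\|r\|_\infty=1$.

Let $W$ be the optimal value function of $\hat r$ at stage 2. It does not depend on the index, and $\|W-(H-1)v\|_\infty\le1$. Write $T(\omega)$ for $Q^*(x,a_1)-Q^*(x,a_0)$ under $\omega$ and $\hat r$. Since $q^\omega-q^{\omega'}=\Delta v/K$,
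$$T(\omega)-T(\omega')=(q^\omega-q^{\omega'})W\ge\frac{2|I|\Delta}{K}(H-2)\ge\frac{\Delta H}8.$$
By (2), $\mathrm{Gap}_\omega(\hat r)\ge\alpha|T(\omega)|$, and likewise for $\omega'$. The two gaps sum to at least $\alpha\Delta H/8=5\xi$, contradicting (5).

**Information.** Flipping one coordinate changes one row, with divergence
$$\frac\Delta K\ln\frac{1+\Delta}{1-\Delta}\le\frac{4\Delta^2}K.$$
That row is visited at most $N$ times in expectation. The chain rule and Lemma C.1 give
$$N>\frac K{32\Delta^2}=\Omega\left(\frac{H^2S\min\{1,\kappa\}^2}{\xi^2}\right).\tag{6}$$

### C.2. Many decisions with small risks

**Instances.** Suppose that $\kappa\ge1$. Let $K=\lceil\kappa/4\rceil\le H/2$, $\beta=1/(4K)$ and $\Delta=5120\,\xi/H\le1/H$. The initial state is uniform on two states $s^+,s^-$.

At each node $(s^+,h)$ with $h\le K$, action $a_0$ moves to $s^-$ with probability $\beta$, and action $a_1$ does so with probability $\beta(1+\omega_h\Delta)$. At these nodes the expert is uniform, and the behavioral policy plays $a_1$ with probability $4\rho$.

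Under any policy, $s^+$ has probability between $1/4$ and $1/2$ at every stage. Hence the randomness is at most $K/4\le\kappa$. Moreover $\rho^b_{\min}\ge\rho$ and $\rho^E_{\min}\ge1/8$.

**Separation.** For $h\le K+1$, let $v_h=(1-\beta)^{K+1-h}(H-K)$, so that $3H/8\le v_h\le H$. Define
$$r_h(s^+,\cdot)=1\quad(h>K),\qquad r_h(s^+,a_1)=\beta\omega_h\Delta v_{h+1}\quad(h\le K).$$
Under $\omega$, both actions at $(s^+,h)$ have value $v_h$ for $h\le K$. So $r$ is feasible, and $\|r\|_\infty=1$.

Now use the reward $\hat r$ and either index. For $h\le K$, let $\Gamma_h:=V^*(s^+,h+1)-V^*(s^-,h+1)$. Always playing $a_0$ shows that $V^*(s^+,h+1)\ge v_{h+1}-1$, while $V^*(s^-,h+1)\le1$. Therefore $\Gamma_h\ge3H/8-2\ge H/8$.

The difference between the optimal values of $a_0$ and $a_1$ at $(s^+,h)$ is
$$T_h(\omega)=\hat r_h(s^+,a_0)-\hat r_h(s^+,a_1)+\beta\omega_h\Delta\,\Gamma_h(\omega).$$
For $h\in I$ this gives $|T_h(\omega)|+|T_h(\omega')|\ge\beta\Delta H/4$. Both actions have expert visitation probability at least $1/8$. By (2), the two gaps sum to at least
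$$\frac18\cdot\frac K8\cdot\frac{\beta\Delta H}4=\frac{\Delta H}{1024}=5\xi,$$
contradicting (5).

**Information.** Flipping one coordinate changes one Bernoulli row. Bounding KL by $\chi^2$, its divergence is at most $(2\beta\Delta)^2/(\beta/4)=4\Delta^2/K$. That row is visited at most $2N$ times in expectation. Lemma C.1 gives
$$N>\frac K{64\Delta^2}=\Omega\left(\frac{H^2\kappa}{\xi^2}\right).\tag{7}$$

Bound (6) proves the theorem for $\kappa\le1$. Bounds (6) and (7) together prove it for $\kappa\ge1$. ∎

## Appendix D. Sample Complexity Analysis

### D.1. Concentration Lemmas

We use the Chernoff bound $\mathbb P(|X-\mathbb EX|>\mathbb EX/2)\le2e^{-\mathbb EX/12}$ for binomial $X$. Let $\kappa':=\sum_{z\text{ side}}\rho^E(z)$.

**Lemma D.1 (Expert Data).** *If $\tau^E\ge12\iota/\rho^E_{\min}$, then with probability at least $1-\delta/8$ all expert triples are seen, $\kappa'\le2\hat\kappa$, and $\hat\kappa\le6\kappa$.*

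*Proof.* With probability at least $1-2SAHe^{-\iota}=1-\delta/8$, each count lies between $1/2$ and $3/2$ times its mean. Then all expert triples are seen, and $\kappa'/2\le\hat\kappa\le3\kappa'/2$.

Suppose that the main action $\hat a$ at a node $x$ differs from a most likely action $a^*$. Comparing counts gives $\pi^E(\hat a|x)\ge\pi^E(a^*|x)/3$, so $\pi^E(a^*|x)\le3/4$. Thus $1-\pi^E(\hat a|x)\le4(1-\pi^E(a^*|x))$ at every node. Summing gives $\kappa'\le4\kappa$. ∎

From now on, condition on such a dataset $\mathcal D^E$. This fixes $n$, $b$ and the main triples. The choice of $n$ ensures that $B\le1/7$ and $n\ge6\iota(S+H)$. Also $0\le b\le3B$.

Generate $\mathcal D^b$ by giving each covered triple an independent infinite list of samples from $p_z$, to be consumed in order. Define $\hat p_z$ from the first $n$ entries, whether or not they are consumed. These estimated rows are independent.

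If $\tau^b\ge2n/\rho^b_{\min}$, then with probability at least $1-\delta/8$ every covered triple is visited at least $n$ times. In that case the algorithm uses exactly these rows.

Put $\eta:=2\sqrt{S\iota/n}$, so that $2H\eta\le B$. Hoeffding's inequality and a union bound over subsets of states give
$$\mathbb P(\|p_z-\hat p_z\|_1>\eta)\le2^Se^{-n\eta^2/2}\le e^{-\iota}.$$
Hence, with probability at least $1-\delta/16$,
$$\|p_z-\hat p_z\|_1\le\eta\qquad\text{for all }z\in\mathcal Z^b.\tag{8}$$

Let $g_z(D):=(p_z-\hat p_z)D$ on covered triples, and $g_z(D):=0$ elsewhere. A *run* is a choice of a starting node, a policy and a model $p'\in[p]$. For a run, let $k$ be the expected number of triples played that are not main, and let $m$ be the expected number of non-expert triples played. Thus $m\le k\le H$. With expectations taken along the run, define
$$G(D):=\mathbb E\sum_{t:\,z_t\in\mathcal Z^E}g_{z_t}(D),\qquad\Sigma(D):=\mathbb E\sum_{t:\,z_t\in\mathcal Z^E}\mathrm{Var}_{p_{z_t}}(D).$$
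Both depend only on the values of $D$ on $\mathcal S^E$.

The next lemma shows that uniformity over runs costs only a logarithm for each departure from the main triples.

**Lemma D.2 (One Function, All Runs).** *Fix a starting node, a function $D$ with $|D|\le R$ on $\mathcal S^E$, and numbers $u>0$ and $0<\theta\le n/(2R)$. With probability at least $1-e^{1-u}$, every run from that node satisfies*
$$G(D)\le\frac{u+\iota k}\theta+\frac\theta n\,\Sigma(D).$$

*Proof.* Let $X_z:=\theta g_z(D)-\theta^2\mathrm{Var}_{p_z}(D)/n$ on expert triples, and $X_z:=0$ elsewhere. On an expert triple, $\theta g_z(D)$ is a sum of $n$ independent centered terms bounded by $1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{X_z}\le1$.

Define $U(\bot)=0$ and
$$U(x):=\max_{z=(x,a)}\big[X_z-\iota\mathbf 1\{z\text{ is not main}\}+p_z^+U\big].$$
By backward induction, every run from $x$ satisfies
$$\theta G(D)-\frac{\theta^2}n\Sigma(D)-\iota k\le U(x).$$

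Let $M_h$ be the maximum of $\mathbb Ee^{U(x)}$ over the nodes of stage $h$, where the expectation is over the samples. Exponentiate the recursion and bound the maximum by a sum. For covered $z$, Jensen's inequality gives $e^{p_zU}\le p_ze^U$. For uncovered $z$, we have $e^{p_z^+U}\le\sum_ye^{U(y)}$, where $y$ ranges over the next stage.

Each $X_z$ is independent of the values of $U$ at later stages. Each node has at most one main triple, and that triple is covered. Consequently,
$$M_h\le(1+SAe^{-\iota})M_{h+1}\le(1+1/H)M_{h+1}.$$
Thus $M_h\le e$, and Markov's inequality gives $\mathbb P(U(x)>u)\le e^{1-u}$. ∎

### D.2. A Uniform Bound over Witnesses

Let $\mathcal V$ be the class of functions $V$ such that
$$\|V\|_\infty\le2H,\qquad p_z^+V-V(x)\le3\ \text{ for all }z=(x,a),\qquad|p_zV-V(x)|\le3\ \text{ on }\mathcal Z^E.$$
This class does not depend on the samples, and it contains $0$.

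**Lemma D.3 (Total Variance).** *Let $D=V-V'$ with $V,V'\in\mathcal V$ and $|D|\le R$ on $\mathcal S^E$. Every run satisfies*
$$\Sigma(D)\le\min\{176H^2,\ 12RH+R^2m\}.$$

*Proof.* For any $f$, not necessarily zero at $\bot$, telescoping second moments gives
$$\mathbb E\sum_t\mathrm{Var}_{p'_{z_t}}(f)\le f(\bot)^2+\mathbb E\sum_t\big[f(x_t)^2-(p'_{z_t}f)^2\big].\tag{9}$$

First take $f=V+2H\in[0,4H]$. The drift $\zeta_t:=V(x_t)-p'_{z_t}V$ is at least $-3$, and $\mathbb E\sum_t\zeta_t\le2H$ by telescoping. The bracket in (9) is at most $8H(\zeta_t+3)$. Hence
$$\Sigma(V)\le4H^2+8H\cdot5H=44H^2.$$
The same holds for $V'$, so $\Sigma(D)\le2\Sigma(V)+2\Sigma(V')\le176H^2$.

Next take $f=D$ on $\mathcal S^E$ and $f=0$ elsewhere. At expert triples, $|f(x)-p_zf|\le6$, so the bracket is at most $12R$. At other triples it is at most $R^2$. Summing gives the second bound. ∎

**Lemma D.4 (All Witnesses, All Runs).** *For a sufficiently large universal constant $C_0$, there is an event of probability at least $1-\delta/4$ on which (8) implies*
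$$|G(V)|\le\gamma\sqrt{S(1+m)+k}\qquad\text{for all }V\in\mathcal V\text{ and all runs}.$$

*Proof.* We approximate $V$ at dyadic scales and apply Lemma D.2 to the increments.

*Step 1: nets.* For $L=2^j$, call a stage $h\le H$ a checkpoint if $L$ divides $H+1-h$. Put two members of $\mathcal V$ in the same cell if $\lfloor V/L\rfloor$ agrees at all nodes of all checkpoints. The number of cells is at most
$$(4H+2)^{SH/L}\le e^{\iota SH/L}.$$

Two members of a cell differ by at most $7L$ on $\mathcal S^E$. Indeed, their difference $D$ satisfies $|D|\le L$ at checkpoints and at $\bot$. It also satisfies $|D(x)-p_zD|\le6$ on expert triples, and fewer than $L$ steps lead from any stage to a checkpoint or to $\bot$.

Choose a representative in each cell, and let $V_j$ be the representative of $V$ at scale $2^j$. Let $j^*$ be the least integer with $2^{j^*}>H$. That scale has a single cell, and we choose $V_{j^*}=0$. Then
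$$V=(V-V_0)+\sum_{j<j^*}D_j,\qquad D_j:=V_j-V_{j+1}.$$
At scale $L=2^j\le H$, we have $|D_j|\le21L$ on $\mathcal S^E$. As $V$ varies, $D_j$ takes at most $e^{2\iota SH/L}$ values.

*Step 2: union bound.* For each $j<j^*$ and each pair of integers $\bar k,\bar m\in\{1,\dots,H\}$, set
$$u=\frac{6\iota SH}L,\qquad w=u+\iota\bar k,\qquad v=\min\{176H^2,\ 252LH+441L^2\bar m\},$$
$$\theta=\min\left\{\sqrt{\frac{nw}v},\ \frac n{42L}\right\}.$$
Apply Lemma D.2 with these parameters to every $\pm D_j$ and every starting node. Since $j^*\le H$ and $SH/L\ge1$, the total failure probability is at most $2eSH^4e^{-4\iota}\le\delta/4$.

*Step 3: summing the scales.* Given a run, take $\bar k=\max\{1,\lceil k\rceil\}$ and $\bar m=\max\{1,\lceil m\rceil\}$. Lemma D.3 gives $\Sigma(D_j)\le v$, so
$$|G(D_j)|\le\frac w\theta+\frac{\theta v}n\le2\sqrt{\frac{wv}n}+\frac{42Lw}n.$$
To bound $wv$, multiply $u$ by the second entry of the minimum and $\iota\bar k$ by the first:
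$$wv\le\frac{6\iota SH}L\big(252LH+441L^2\bar m\big)+176\iota\bar kH^2=O\big(\iota H^2(S\bar m+\bar k)\big).$$
Since $n\ge\iota(S+H)$, we also have
$$\frac{Lw}n\le\frac{6\iota H(S+\bar k)}n\le6H\sqrt{\frac{\iota(S+\bar k)}n}.$$
Each scale therefore contributes $O\big(H\sqrt{\iota(S(1+m)+k)/n}\big)$, and there are $j^*\le2\iota$ scales. Finally, (8) gives $|G(V-V_0)|\le7H\eta$. Adding these bounds proves the lemma. ∎

### D.3. Proofs of the Main Theorems

We work on the *good event* on which Lemma D.1 holds, every covered triple is visited $n$ times, and both (8) and Lemma D.4 hold. If $\tau^b\ge2n/\rho^b_{\min}$, its failure probability is at most $9\delta/16$.

By (8), $|g_z(V)|\le B$ whenever $\|V\|_\infty\le2H$. All reward sets below are cones containing $0$, so it suffices to treat rewards with $\|r\|_\infty=1$.

**Lemma D.5 (Reward Choice).** *For every $\lambda\in[0,3B]$, the set in step 6 satisfies $\mathcal H_\infty(\mathcal R^\cap_p,\widehat{\mathcal R})\le7HB$.*

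*Proof.* Let $r\in\widehat{\mathcal R}$. Since $\|r+b\|_\infty\le2$, Lemma 2.2 gives a witness $V$ for $r+b\in\mathcal C(\hat p)$ with $\|V\|_\infty\le2H$. The same function witnesses $r+b-g(V)\in\mathcal C(p)$. This reward is within $4HB$ of $r$ in $d_\infty$.

Conversely, let $r\in\mathcal C(p)$ have a witness $V$ with $\|V\|_\infty\le H$. Then $r+g(V)\in\mathcal C(\hat p)$. Because $7B\le1$, the continuous map $M\mapsto\|r+g(V)-Mb\|_\infty$ sends $[0,2]$ into itself. At a fixed point $M$, the reward
$$\hat r:=r+g(V)-Mb\tag{10}$$
belongs to $\widehat{\mathcal R}$ and satisfies $d_\infty(r,\hat r)\le7HB$. ∎

We next derive two bounds on Bellman residuals. Fix $r\in\widehat{\mathcal R}$ and $p'\in[p]$. Let $V$ be the witness for $r+b$ used above, and write $g_z=g_z(V)$. Then
$$r(z)+p'_zV-V(x)\le g_z-b(z),\qquad\text{with equality on }\mathcal Z^E.\tag{11}$$
The witness conditions, together with $\|r+b\|_\infty\le2$ and $|g_z|\le1$, also show that $V\in\mathcal V$.

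For $x\in\mathcal S^E$, let $e(x)$ be the value of $G(V)$ for the run that starts at $x$ and plays only main triples. Put $e=0$ elsewhere. Lemma D.4 with $k=m=0$ gives $|e|\le B$. On main triples we have $e(x)=g_z+p_ze$.

Let $W:=V+e$ and $\mathrm{res}(z):=r(z)+p'_zW-W(x)$. By (11), $\mathrm{res}(z)\le g_z+p'_ze-e(x)-b(z)$, with equality on $\mathcal Z^E$. Therefore
$$\mathrm{res}=0\ \text{ on main triples},\qquad|\mathrm{res}+\lambda|\le3B\ \text{ on side triples},\qquad\mathrm{res}\le0\ \text{ outside }\mathcal Z^E.\tag{12}$$

**Proof of Theorem 6.1.** Lemma D.1 gives $\psi(\hat\kappa)\le216\,\psi(\kappa)$. So, for large enough $C$, the stated sample size is at least $2n/\rho^b_{\min}$. Accuracy follows from Lemma D.5. It remains to bound the gap.

*Case $\hat\kappa\le1$.* Here $\lambda=3B$. By (12), all residuals are nonpositive. They are zero on main triples and at least $-6B$ on side triples. Identity (1) with $W$ gives
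$$\mathrm{Gap}_{p'}(r)\le6B\kappa'\le12\hat\kappa\gamma\sqrt S.$$

*Case $\hat\kappa>1$.* Here $\lambda=\gamma/\sqrt{\hat\kappa}\le B$. Consider any run. Non-expert triples contribute at most $Bm$ to the expected sum of $g$, and the expected penalty is $\lambda(k-m)+3Bm$. Lemma D.4 gives $G(V)\le B(1+m)+\gamma\sqrt k$. Hence
$$\mathbb E\sum_t\big[g_{z_t}-b(z_t)\big]\le G(V)-\lambda k-Bm\le B+\gamma\sqrt k-\lambda k\le B+\frac{\gamma^2}{4\lambda}.$$
By (1) and (11), every policy has return at most $\mu_0V+B+\gamma\sqrt{\hat\kappa}/4$.

For the expert, (11) is an equality, $m=0$, and $k$ averages to $\kappa'$ over the initial node. Lemma D.4 and Jensen's inequality give
$$J(\pi^E;p',r)\ge\mu_0V-\gamma\sqrt{S+\kappa'}-\lambda\kappa'.$$
Subtracting and using $\kappa'\le2\hat\kappa$, we obtain $\mathrm{Gap}_{p'}(r)\le5\gamma\sqrt{S+\hat\kappa}$.

In both cases, the gap is at most $12\gamma\sqrt{\psi(\hat\kappa)}\le\xi$. ∎

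**Proof of Theorem 6.2.** For large enough $C$, we have $\tau^b\ge2n/\rho^b_{\min}$ and $\tau^b\ge2\iota/(\rho^b_{\min}p_{\min})$. Every possible transition of every expert row is then observed, except with probability at most $S^2AHe^{-2\iota}\le\delta/16$. So we may assume that the good event holds and that $\mathcal L$ is computed correctly.

*Inclusion.* Let $r$ be in the output. By (12), $W$ coincides on $\mathcal S^E$ with the true value function of the policy that plays main triples. Let $x$ be randomizing, and let $c_x$ be the common reward of the expert paths from $x$ to $\phi(x)$. Playing any expert action at $x$, followed by main triples, has value $c_x+W(\phi(x))$. Hence the residual also vanishes on side triples.

The residual is now zero on $\mathcal Z^E$ and nonpositive elsewhere, for every $p'\in[p]$. Identity (1) gives $r\in\mathcal R_p^\cap$. Since $r\in\mathcal L$, it follows that $r\in\mathcal R_p^\circ$.

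*Accuracy.* Let $r\in\mathcal R_p^\circ$ have a witness $V$ with $\|V\|_\infty\le H$, and let $z$ be exposed by $x$. All expert paths from successors of $z$ to $\phi(x)$ have the same reward, because they continue a common path from $x$. The witness equalities then make $V$ constant on the successors of $z$, so $g_z(V)=0$. Also $b(z)=0$, because $\lambda=0$.

The reward $\hat r$ in (10) therefore agrees with $r$ on every exposed triple. It lies in $\mathcal L$, and hence in the output. It satisfies $d_\infty(r,\hat r)\le7HB\le\epsilon$. The other side of the Hausdorff distance is zero by inclusion. ∎
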